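\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.3in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{as}[thm]{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title[What a dividend reveals about ambiguity aversion]{Robust dividends beyond Markov models:\\ What a dividend reveals about ambiguity aversion}
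\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An executive pays dividends under bankruptcy risk. She values them by Maenhout's criterion with ambiguity aversion $R>0$, which corresponds to Epstein-Zin utility with infinite elasticity of substitution. Information is Brownian and the bankruptcy payout is positive. The cash flow is an arbitrary continuous adapted process, subject to an integrability condition on discounted dividends. We prove that optimal policies exist and form a lattice, although the problem is neither convex nor Markovian. Suppose that cash earns a riskless rate lying $\kappa>0$ below the discount rate, and that the stock is priced at the executive's valuation. Then almost every dividend before liquidation is paid when the variance rate of the stock return is at most $2\kappa/R$. Each dividend therefore proves an upper bound on $R$ that does not involve the cash flow model. The constant is sharp for a Brownian surplus. Conversely, an observer who sees only a finite continuous history of prices and dividends, with continuous positive volatility, cannot exclude with certainty any $R$ strictly below the least of these bounds.
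\end{abstract}

\maketitle

\section{Introduction}

What an outsider can learn from a dividend is an old question in corporate finance. In the signaling models of Bhattacharya~\cite{Bha} and Miller and Rock~\cite{MR}, the answer is the level of earnings. Black~\cite{Black} doubted this, and proposed that investors value dividends directly. Chen, Park and Wong~\cite{CPW} connect the two views. They give the investor an Epstein-Zin (EZ) utility~\cite{EZ89} over singular dividend flows, with risk aversion $R\in(0,1)$. They show that it agrees with the criterion of an executive who distrusts her model of earnings in the sense of Maenhout~\cite{Mae}, with ambiguity aversion $R$. For a class of one-dimensional diffusions they prove that a threshold policy is optimal. They conclude that dividends convey $R$, and call this \emph{signaling confidence}.

To recover $R$ from a threshold, however, an investor has to accept that the surplus is a one-dimensional diffusion and has to know its coefficients. She must then invert the map from $R$ to the threshold, which is only shown to be continuous \cite[Theorem 2.21]{CPW}. This asks for complete trust in a model in order to measure distrust of the same model. We therefore ask what a dividend reveals about $R$ to someone who \emph{does not know the cash flow model}.

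Our setting is that of \cite{CPW} in that information is Brownian and the bankruptcy payout is positive. But $R>0$ is arbitrary, lump sums are allowed, and the cash flow is any continuous adapted process for which discounted dividends satisfy an integrability condition. Suppose that retained cash earns a riskless rate $r$ below the discount rate $\rho$. Price the stock at the common valuation of the investor and the executive, and let $\Sigma$ be the volatility of its return. We show that every optimal policy satisfies
\begin{equation}\label{eq:intro}
R\le \frac{2(\rho-r)}{|\Sigma_t|^2}\qquad\text{whenever a dividend is paid before liquidation.}
\end{equation}
This holds literally if $|\Sigma|$ is continuous, and in an averaged form otherwise (Corollary~\ref{cor:bound}). No feature of the cash flow appears in it. We also show that, for an observer of prices and dividends, it is the only conclusion about $R$ that can be drawn with certainty.

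The first task is to show that optimal policies exist in this generality (Theorem~\ref{thm:exist}). Bankruptcy makes the set of policies nonconvex, so a maximizing sequence cannot be averaged. There is no Markov structure from which to build a policy, and the criterion is not additive in time. We attach to each policy a nondecreasing \emph{regret process}, which is constructed from the EZ recursion and estimated through Maenhout's criterion. Regret is exactly conserved when two surplus paths are replaced by their maximum and minimum. It follows that the upper limit of a fast maximizing sequence is optimal. This part allows retained cash to have a risky and nonlinear return.

The second task is to prove \eqref{eq:intro} and its converse. Postponing a dividend never brings bankruptcy forward, so this variation is available in spite of the nonconvexity. It gives an Euler inequality at every dividend date (Theorem~\ref{thm:euler}). For continuous dividends, and under a moment condition, this inequality and the floor set by the bankruptcy payout characterize the streams that are optimal for some firm with riskless cash (Proposition~\ref{pro:converse}). The Euler inequality involves futures that did not occur, and \eqref{eq:intro} is the part of it that can be checked on one path. Theorem~\ref{thm:ident} shows that nothing else can be checked. On a finite continuous history with continuous positive volatility, no value of $R$ satisfying \eqref{eq:intro} strictly can be refuted.

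These results give signaling confidence a precise meaning, and the meaning is one-sided: a dividend can prove confidence, but it cannot prove a lack of it. The reason is that a retained dollar costs $\rho-r$ per unit of time, while it lowers the charge for ambiguity by $R|\Sigma|^2/2$ because it makes the equity safer. The bound is restrictive. With $\rho-r=5\%$, a dividend paid at a stock volatility of $30\%$ proves $R\le 10/9$, and an executive with $R=10$ pays nothing until volatility falls to $10\%$. This is in line with the finding of Hoberg and Prabhala~\cite{HP} that risky firms are less likely to pay dividends. A dividend also bounds the probability of every later crash of the stock (Corollary~\ref{cor:bound}). That is a form of the ``signaling safety'' of Michaely et al.~\cite{MRW}, although their evidence concerns cash flows and our statement concerns returns. As in \cite{CPW}, the executive optimizes her own criterion and does not try to manipulate beliefs.

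We turn to earlier work. Threshold policies for diffusions go back to Shreve et al.~\cite{SLG} and Jeanblanc-Picqu\'e and Shiryaev~\cite{JS}. Robust versions are solved in Markov models by Chakraborty et al.~\cite{CCY}, Chen et al.~\cite{CPW} and Boonen et al.~\cite{BDG}, who also study how the threshold depends on ambiguity aversion. B\"auerle and Ja\'skiewicz~\cite{BJ} treat a recursive criterion in discrete time. Reppen et al.~\cite{RRS} stress the nonconvexity caused by bankruptcy. For a risk-neutral firm with random profitability, they characterize the value as a viscosity solution and compute the policy numerically. Existence theorems for singular control in a weak formulation are given by Haussmann and Suo~\cite{HS} and Budhiraja and Ross~\cite{BuR}. Lattice methods originate with Topkis~\cite{Top}. Dianetti and Ferrari~\cite{DF} apply them to non-Markovian singular control games with additive, convex and submodular costs. We assume no such property of the criterion, and our optimal policy is adapted to the given filtration.

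Several of our tools are standard. The link between robustness and recursive utility is due to Skiadas~\cite{Ski}, and to \cite{CPW} for singular flows. We derive the version we need by the martingale optimality principle; see El Karoui~\cite{ElK} and Bordigoni et al.~\cite{BMS}. First-order conditions of optimal stopping type appear in El Karoui and Jeanblanc-Picqu\'e~\cite{EJ} and Bank and Riedel~\cite{BR}. Our differentiation of an infimum follows Danskin~\cite{Dan}. The expression of the EZ deflator through the return on wealth is due to Epstein and Zin~\cite{EZ91}. The converse results are in the spirit of Afriat~\cite{Afr}. We are not aware of an earlier version of \eqref{eq:intro} or of its converse.

Sections~\ref{sec:firm} and~\ref{sec:pref} describe the firm and the preferences. Section~\ref{sec:main} states the existence theorem and the bound, and Section~\ref{sec:ident} states the converse results. Section~\ref{sec:proofs} contains the proofs.

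\subsection{Notation and preliminaries}
A \emph{Brownian basis} consists of a filtered probability space $(\Omega,\cF,(\cF_t)_{t\ge0},\PP)$ and a finite-dimensional Brownian motion $W$ on it. We require the usual conditions, that $\cF_0$ be trivial, and that every local martingale be a constant plus a stochastic integral with respect to $W$. The main example is the augmented filtration of $W$. The notion is stable under equivalent changes of measure \cite[Theorem III.5.24]{JSh} and under adjoining an independent Brownian motion. We write $\E_t$ for $\E[\,\cdot\,|\cF_t]$.

The ambiguity aversion $R>0$, the discount rate $\rho>0$ and the bankruptcy payout $\xi_0>0$ are constants. We use the following notation.
\begin{itemize}
\item A \emph{kernel} is a progressively measurable process $\theta$, of the dimension of $W$, with $\int_0^T|\theta_t|^2dt<\infty$ a.s.\ for all $T$. We put
\[
M^\theta_t:=\exp\Big(\int_0^t\theta_s\cdot dW_s-\frac12\int_0^t|\theta_s|^2ds+\frac1{2R}\int_0^t|\theta_s|^2ds\Big).
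\]
\item $\Theta$ is the set of kernels for which $\int_0^\infty|\theta_t|^2dt$ is essentially bounded. For $\theta\in\Theta$, the process $M^\theta$ is a submartingale, and $\sup_tM^\theta_t$ and $\sup_t1/M_t^\theta$ have all moments.
\item Nondecreasing processes are adapted, c\`adl\`ag and zero at time $0-$. Integrals against them include the atom at time zero unless the range of integration excludes it.
\end{itemize}

\section{Main results}

\subsection{Firms with general cash flows}\label{sec:firm}
The firm has initial surplus $x\ge0$ and cumulative operating cash flow $L$. A retained surplus $y$ earns a return with drift $\mu(t,y)$ and volatility vector $\sigma(t,y)$.

\begin{as}\label{as:coef}
The process $L$ is continuous and adapted, with $L_0=0$. The random fields $\mu$ and $\sigma$ are progressively measurable, vanish at $y=0$, and are continuously differentiable in $y$. Their derivatives $\mu_y$ and $\sigma_y$ are bounded by a constant.
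\end{as}

\begin{dfn}\label{dfn:policy}
A \emph{stream} is a pair $\pi=(D,\tau)$, where $\tau$ is a $[0,\infty]$-valued stopping time and $D$ is a nondecreasing process that is constant on $[\tau,\infty)$. Its discounted dividends and discounted bankruptcy payout are
\[
C_t:=\int_{[0,t]}e^{-\rho s}dD_s,\qquad \xi:=e^{-\rho\tau}\xi_0 .
\]
The stream is a \emph{policy} if the solution $X$ of
\begin{equation}\label{eq:X}
X_t=x+L_{t\wedge\tau}+\int_0^t\mu(s,X_s)ds+\int_0^t\sigma(s,X_s)\cdot dW_s-D_t
\end{equation}
is nonnegative and vanishes on $[\tau,\infty)$. The set of policies is denoted by $\cA$.
\end{dfn}

Equation \eqref{eq:X} has a unique solution \cite[Theorem V.7]{Pro}. The executive may liquidate at any time by paying out the surplus, and the firm must close before its surplus becomes negative. Objects attached to a policy inherit its primes and indices.

\begin{as}\label{as:int}
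We have $\sup_{\pi\in\cA}\E[C_\infty^2]<\infty$ and $\lim_{T\to\infty}\sup_{\pi\in\cA}\E[C_\infty-C_T]=0$.
\end{as}

A \emph{firm} is a quadruple $(x,L,\mu,\sigma)$ on a Brownian basis that satisfies Assumptions~\ref{as:coef} and~\ref{as:int}. Fix a constant $r<\rho$, and call $\kappa:=\rho-r$ the \emph{carry cost}. The firm has \emph{riskless cash} if $\mu(t,y)=ry$ and $\sigma\equiv0$.

\begin{rem}
Suppose that $dL_t=m_tdt+s_t\cdot dW_t$ with $\sup_t\E[m_t^2+|s_t|^2]<\infty$. Suppose also that $\mu(t,y)\le c+ry$ and $|\sigma(t,y)|\le c$ for $y\ge0$ and a constant $c$. Then Assumption~\ref{as:int} holds. Indeed, for $\rho'\in(r^+,\rho)$, It\^o's formula for $e^{-\rho't}X_t\ge0$ bounds $\int e^{-\rho't}dD_t$ in $L^2$, uniformly in $\pi$. This covers the Ornstein--Uhlenbeck surplus of \cite[Remark 2.14]{CPW} and the Ornstein--Uhlenbeck and CIR profitabilities of \cite{RRS}. The coefficients $m$ and $s$ may depend on the whole past.
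\end{rem}

\subsection{Maenhout and Epstein-Zin valuation}\label{sec:pref}
For a stream with $C_\infty\in L^2$ and for $\theta\in\Theta$, define
\[
V^\theta_t:=\E_t\Big[\int_{(t,\infty)}\frac{M^\theta_s}{M^\theta_t}dC_s+\frac{M^\theta_\infty}{M^\theta_t}\,\xi\Big],\qquad V_t:=\essinf_{\theta\in\Theta}V^\theta_t .
\]
The process $V^\theta$ solves Maenhout's recursion, in which $W$ acquires the drift $\theta$ and the penalty $V^\theta|\theta|^2/(2R)$ is added to the dividends; see \cite[Section 2.2]{CPW}. Unlike \cite{CPW}, we use one class of kernels for all streams and all $R$. Note that $V_t=\xi$ on $\{\tau\le t\}$ and that $0\le V_t\le\E_t[C_\infty-C_t+\xi]$. We put
\[
U(\pi,\theta):=C_0+V_0^\theta,\qquad U(\pi):=C_0+V_0,\qquad U^*:=\sup_{\pi\in\cA}U(\pi).
\]
A policy is \emph{optimal} if $U(\pi)=U^*$.

Let $u(v):=v^{1-R}/(1-R)$, with $u(v):=\log v$ if $R=1$, and let $g(v,c):=\int_0^1(v+\lambda c)^{-R}d\lambda$.

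\begin{pro}\label{pro:value}
For a stream with $C_\infty\in L^2$, the process $V$ has a c\`adl\`ag version. Suppose that $V_T\ge\varepsilon$ a.s.\ for some constants $T,\varepsilon>0$. Then $V\ge\varepsilon$ on $[0,T]$, and there is a kernel $\Sigma$ such that, for $s\le t\le T$,
\begin{gather}
V_t+C_t=U(\pi)+\int_0^tV_q\Big(\frac R2|\Sigma_q|^2dq+\Sigma_q\cdot dW_q\Big),\label{eq:BSDE}\\
u(V_s)=\E_s\Big[u(V_t)+\int_{(s,t]}g(V_q,\Delta C_q)\,dC_q\Big].\label{eq:EZ}
\end{gather}
\end{pro}

For $R<1$ and continuous $D$, equation \eqref{eq:EZ} is the EZ recursion of \cite{CPW} for $V^{1-R}$. A lump sum is valued by $V_{t-}=V_t+\Delta C_t$.

Call a stream \emph{viable} if $C_\infty\in L^2$ and $V_t\ge e^{-\rho t}\xi_0$ for all $t$. For a viable stream, $\Sigma$ is defined at all times and vanishes after $\tau$. The \emph{stock price} $P_t:=e^{\rho t}V_t$ and the total return index $G$, with $G_0=1$, then satisfy
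\begin{equation}\label{eq:price}
\frac{dG_t}{G_t}=\frac{dP_t+dD_t}{P_{t-}}=\Big(\rho+\frac R2|\Sigma_t|^2\Big)dt+\Sigma_t\cdot dW_t,\qquad t\le\tau .
\end{equation}
The worst-case kernel is $\theta^*:=-R\Sigma$. We write $M^*:=M^{\theta^*}$, so that $M^*_t=(e^{-\rho t}G_t)^{-R}$ for $t\le\tau$.

\subsection{Main theorems}\label{sec:main}
We write $\pi\preceq\pi'$ if $X\le X'$ and $\tau\le\tau'$. Lemma~\ref{lem:lattice} shows that $\cA$ is a lattice for this order: $\pi\vee\pi'$ has surplus $X\vee X'$ and lifetime $\tau\vee\tau'$, and similarly for $\pi\wedge\pi'$.

\begin{thm}\label{thm:exist}
Suppose that Assumptions~\ref{as:coef} and~\ref{as:int} hold. Then an optimal policy exists, and every optimal policy is viable. The optimal policies form a sublattice of $\cA$ with a least and a greatest element.
\end{thm}

\begin{dfn}
A stopping time $\nu$ is a \emph{dividend date} if, a.s.\ on $\{\nu<\infty\}$, we have $D_t>D_{\nu-}$ for all $t>\nu$.
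\end{dfn}

For each $\ell\ge0$, the time $\inf\{t:D_t>\ell\}$ at which the $\ell$-th dollar is paid is a dividend date. A finite dividend date is at most $\tau$.

For an optimal policy, let $\Phi$ be the gross return on a marginal retained dollar:
\[
d\Phi_t=\Phi_t\big(\mu_y(t,X_t)dt+\sigma_y(t,X_t)\cdot dW_t\big),\qquad\Phi_0=1.
\]
Put $H_t:=e^{-\rho t}M_t^*\Phi_t$, with $H_\infty:=0$, and
\[
\alpha_t:=\frac R2|\Sigma_t|^2-R\,\Sigma_t\cdot\sigma_y(t,X_t)+\mu_y(t,X_t)-\rho .
\]

\begin{thm}\label{thm:euler}
Suppose that Assumptions~\ref{as:coef} and~\ref{as:int} hold, and let $(D,\tau)$ be optimal.
\begin{enumerate}[label=\roman*.]
\item For every dividend date $\nu$ and every stopping time $\zeta\ge\nu$,
\begin{equation}\label{eq:euler}
\E_\nu[H_{\zeta\wedge\tau}]\le H_\nu\qquad\text{on }\{\nu<\infty\}.
\end{equation}
\item Almost surely, $\liminf_{h\downarrow0}\frac1h\int_t^{t+h}\alpha_sds\le0$ for $dD$-almost every $t<\tau$.
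\end{enumerate}
\end{thm}

\begin{cor}\label{cor:bound}
Let $(D,\tau)$ be optimal for a firm with riskless cash.
\begin{enumerate}[label=\roman*.]
\item Almost surely, for $dD$-almost every $t<\tau$,
\begin{equation}\label{eq:bound}
\liminf_{h\downarrow0}\frac1h\int_t^{t+h}|\Sigma_s|^2ds\le\frac{2\kappa}R .
\end{equation}
If $|\Sigma|$ is continuous on $[0,\tau)$, then $R|\Sigma_t|^2\le2\kappa$ for every $t<\tau$ in the support of $dD$.
\item For every dividend date $\nu$ and every $\lambda\in(0,1)$, we have on $\{\nu<\infty\}$
\[
\PP\big(G_t\le\lambda\,G_\nu\,e^{(\rho-\kappa/R)(t-\nu)}\text{ for some finite }t\in[\nu,\tau]\ \big|\ \cF_\nu\big)\le\lambda^R .
\]
\end{enumerate}
\end{cor}

The integral in \eqref{eq:bound} is the realized variance of the stock return, so it can be read from a single path.

\begin{rem}
The proof of Theorem~\ref{thm:euler} uses only that the stream is viable and cannot be improved by postponing dividends. Corollary~\ref{cor:bound} therefore also applies to viable optimal streams of firms that invest or hedge, provided that they can hold a dividend back at the rate $r$ without changing their other decisions.
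\end{rem}

Every volatility below the bound occurs in the simplest model.

\begin{pro}\label{pro:sharp}
Let $r=0$, let $W$ be one-dimensional, and let $0<s<\sqrt{2\rho/R}$. There are constants $m,\bar\sigma,b>0$ with the following property. For the firm with riskless cash, $L_t=mt+\bar\sigma W_t$ and any $x>0$, paying out all surplus above $b$ until ruin is optimal. Under this policy $\Sigma$ is continuous on $[0,\tau)$, and $\Sigma_t=s$ whenever $X_t=b$.
\end{pro}

\subsection{Identification of ambiguity aversion}\label{sec:ident}
In this section all firms have riskless cash, and the observer knows $\rho$, $r$ and $\xi_0$. Then $H_t=e^{-\kappa t}M^*_t$ depends on the stream alone.

\begin{pro}\label{pro:converse}
Let $(D,\tau)$ be a viable stream such that $D$ is continuous on $[0,\infty)$ and $\sup_tM^*_t\in L^2$. Then it is optimal for some firm with riskless cash if and only if \eqref{eq:euler} holds for all dividend dates $\nu$ and all stopping times $\zeta\ge\nu$.
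\end{pro}

An actual observer sees one path, up to a fixed time $T>0$.

\begin{dfn}\label{dfn:history}
A \emph{history} is a pair $(P,D)$ of continuous adapted processes on $[0,T]$, on some Brownian basis, such that $P\ge\xi_0$, $D$ is nondecreasing with $D_0=0$, and
\[
dP_t=P_t(m_tdt+\Sigma_t\cdot dW_t)-dD_t .
\]
Here $m$ and $\Sigma$ are progressively measurable, $\int_0^Tm_t^2dt<\infty$ a.s., and $|\Sigma|$ is continuous and strictly positive. We define
\begin{equation}\label{eq:Rstar}
R^*:=\frac{2\kappa}{\max\{|\Sigma_t|^2:\ t\in\operatorname{supp}dD\}},
\end{equation}
with $R^*:=\infty$ if no dividend is paid.
\end{dfn}

No optimality is assumed of a history. Quadratic variation can be computed by a single Borel map on path space \cite{Kar}, and $|\Sigma|^2$ is the derivative of the quadratic variation of $\log P$. We may therefore regard $R^*$ as a Borel function of the c\`adl\`ag path $(P,D)|_{[0,T]}$. We set it equal to $\infty$ unless the path is continuous and this quadratic variation is continuously differentiable.

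\begin{dfn}
A Borel set $N$ of paths \emph{refutes} the value $R$ if
\[
\PP\big(\tau>T,\ (P,D)|_{[0,T]}\in N\big)=0
\]
for every firm with riskless cash, on any Brownian basis, and every policy that is optimal for it under ambiguity aversion $R$.
\end{dfn}

\begin{thm}\label{thm:ident}
Let $R>0$.
\begin{enumerate}[label=\roman*.]
\item The set $\{R^*<R\}$ refutes $R$.
\item If $N$ refutes $R$, then $\PP\big((P,D)\in N,\ R<R^*\big)=0$ for every history $(P,D)$.
\end{enumerate}
\end{thm}

Thus the values of $R$ that are compatible with a history form the interval from $0$ to $R^*$.

\begin{rem}
The theorem does not decide the endpoint $R=R^*$. It concerns conclusions that are certain, and does not exclude statistical estimation of $R$ from the mean return in \eqref{eq:price}. The firms constructed for part~ii and for Proposition~\ref{pro:converse} pay out their cash flow as it arrives. An observer who also sees the surplus, or who trusts a parametric model, may therefore learn more. Part~i remains valid for such an observer.
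\end{rem}

\section{Proofs}\label{sec:proofs}

We use the following computation repeatedly. Let $S$ be adapted and c\`adl\`ag, let $\Gamma$ have finite variation with $\Gamma_{0-}=0$, and let $\Lambda$ be a kernel. Suppose that, for a constant $c$,
\begin{equation}\label{eq:form}
S_t+\Gamma_t=c+\int_0^tS_s\Big(\frac R2|\Lambda_s|^2ds+\Lambda_s\cdot dW_s\Big).
\end{equation}
Then the product rule gives, for every kernel $\theta$,
\begin{equation}\label{eq:product}
M^\theta_tS_t+\int_{[0,t]}M^\theta d\Gamma=c+\int_0^t\frac{M^\theta S}{2R}|\theta+R\Lambda|^2ds+\int_0^tM^\theta S\,(\theta+\Lambda)\cdot dW .
\end{equation}
All local martingales are continuous, so semimartingale decompositions are unique.

\subsection{Valuation of a stream: Proof of Proposition~\ref{pro:value}}

\begin{lem}\label{lem:DP}
Let $C_\infty\in L^2$. For $s\le t$,
\begin{equation}\label{eq:DP}
V_s=\essinf_{\theta\in\Theta}\E_s\Big[\int_{(s,t]}\frac{M^\theta_q}{M^\theta_s}dC_q+\frac{M^\theta_t}{M^\theta_s}V_t\Big].
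\end{equation}
The process $V$ has a c\`adl\`ag version. For $\theta\in\Theta$, the process $M^\theta_tV_t+\int_{[0,t]}M^\theta dC$ is a submartingale. It is bounded above by the martingale $\E_t[\int M^\theta dC+M^\theta_\infty\xi]$, whose mean is $U(\pi,\theta)$.
\end{lem}

\begin{proof}
Two kernels in $\Theta$ can be pasted at time $t$ on an event in $\cF_t$, and $V_t^\theta$ depends only on the values of $\theta$ after $t$. Hence $V_t$ is the decreasing limit of a sequence $V_t^{\theta_n}$. The tower property and dominated convergence give \eqref{eq:DP}, which implies the submartingale property. The upper bound is the inequality $V\le V^\theta$.

In particular $V+C$ is a submartingale. Its mean at time $t$ is $\inf_\theta\E[V^\theta_t+C_t]$. This function of $t$ is nondecreasing and is an infimum of right-continuous functions, so it is right-continuous. Thus $V+C$ has a c\`adl\`ag version.
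\end{proof}

We prove the proposition together with the following stability property.

\begin{lem}\label{lem:stable}
Let $C_\infty\in L^2$ and $V_T\ge\varepsilon>0$. If $\theta_n\in\Theta$ and $U(\pi,\theta_n)\to U(\pi)$, then $M^{\theta_n}\to M^{-R\Sigma}$ uniformly on $[0,T]$ in probability.
\end{lem}

\begin{proof}[Proof of Proposition~\ref{pro:value} and Lemma~\ref{lem:stable}]
Since $M^\theta$ is a submartingale, \eqref{eq:DP} gives $V\ge\varepsilon$ on $[0,T]$. On this interval, write the martingale part of $V+C$ as $\int V\Sigma\cdot dW$. Define the finite variation process $B$, with $B_0=0$, so that \eqref{eq:form} holds for $(S,\Gamma,\Lambda,c)=(V,C-B,\Sigma,U(\pi))$. Put $\theta^*=-R\Sigma$ and $M^*=M^{\theta^*}$. By \eqref{eq:product}, the finite variation part of the submartingale in Lemma~\ref{lem:DP} is
\[
\int_0^tM^\theta\Big(dB+\frac V{2R}|\theta-\theta^*|^2ds\Big).
\]
Taking for $\theta$ stopped versions of $\theta^*$ shows that $B$ is nondecreasing. The upper bound in Lemma~\ref{lem:DP} then gives
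\begin{equation}\label{eq:gap}
\E\int_0^TM^{\theta_n}\Big(dB+\frac V{2R}|\theta_n-\theta^*|^2ds\Big)\le U(\pi,\theta_n)-U(\pi)\to0 .
\end{equation}

Fix $\delta\in(0,1)$ and let $\zeta_n:=T\wedge\inf\{t:M_t^{\theta_n}\le\delta\}$. By \eqref{eq:gap}, $\E\int_0^{\zeta_n}|\theta_n-\theta^*|^2ds\to0$. Hence $\sup_{t\le\zeta_n}|\log M_t^{\theta_n}-\log M_t^*|\to0$ in probability, and so
\[
\PP\Big(\zeta_n<T,\ \min_{[0,T]}M^*>2\delta\Big)\to0 .
\]
As $\delta$ is arbitrary, Lemma~\ref{lem:stable} follows. Fatou's lemma in \eqref{eq:gap} now gives $\E\int_0^TM^*dB=0$. Thus $B=0$, which is \eqref{eq:BSDE}.

Since $u(v+c)-u(v)=g(v,c)\,c$, It\^o's formula shows that $u(V_t)+\int_{(0,t]}g(V,\Delta C)dC$ is a local martingale on $[0,T]$. It is dominated by a constant times $1+\sup_tV_t+C_T$, which is in $L^2$ by Doob's inequality. This proves \eqref{eq:EZ}.
\end{proof}

\subsection{Existence of optimal policies: Proof of Theorem~\ref{thm:exist}}
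Assumptions~\ref{as:coef} and~\ref{as:int} are in force. The proof has four steps.

\subsubsection{Step 1: The lattice of policies}
Suppose that $X$ and $X'$ solve \eqref{eq:X} with dividends $D$ and $D'$, and that neither lifetime has been exceeded. Let
\[
a_t:=\int_0^1\mu_y\big(t,X'_t+\lambda(X_t-X'_t)\big)d\lambda,
\]
define $b_t$ in the same way from $\sigma_y$, and let $d\cE=\cE(a\,dt+b\cdot dW)$ with $\cE_0=1$. Variation of constants gives
\begin{equation}\label{eq:diff}
X-X'=\cE\,(F'-F),\qquad F_t:=\int_{[0,t]}\cE^{-1}dD,\quad F'_t:=\int_{[0,t]}\cE^{-1}dD' .
\end{equation}
In particular every policy satisfies $0\le X\le(X^\circ)^+$, where $X^\circ$ solves \eqref{eq:X} with $D=0$ and $\tau=\infty$.

\begin{lem}\label{lem:lattice}
For $\pi,\pi'\in\cA$ there are policies $\pi^\vee$ and $\pi^\wedge$ with surpluses $X\vee X'$ and $X\wedge X'$ and lifetimes $\tau\vee\tau'$ and $\tau\wedge\tau'$. They satisfy $D^\vee+D^\wedge=D+D'$.
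\end{lem}

\begin{proof}
On $[0,\tau\wedge\tau']$ put $dD^\vee:=\cE\,d(F\wedge F')$ and $dD^\wedge:=\cE\,d(F\vee F')$. These are nonnegative measures with sum $dD+dD'$. By \eqref{eq:diff}, $(X-X')^+=\cE(F'-F\wedge F')$, and hence
\[
d(X-X')^+=(X-X')^+(a\,dt+b\cdot dW)+dD'-dD^\vee .
\]
We have $\mu(t,X')+a(X-X')^+=\mu(t,X\vee X')$, and likewise for $\sigma$. So $X\vee X'=X'+(X-X')^+$ solves \eqref{eq:X} with $D^\vee$. In the same way $X\wedge X'=X-(X-X')^+$ solves it with $D^\wedge$. At time $\tau\wedge\tau'$ the surplus of the shorter-lived policy is zero. We end $\pi^\wedge$ there, and let $\pi^\vee$ continue with the dividends of the longer-lived policy.
\end{proof}

We give $\cA$ the metric
\[
\mathrm d(\pi,\pi'):=\E\Big[|e^{-\tau}-e^{-\tau'}|+\int_0^\infty e^{-t}\big(|X_t-X'_t|\wedge1\big)dt\Big].
\]

\begin{lem}\label{lem:closed}
The space $(\cA,\mathrm d)$ is complete, limits preserve the order, and every monotone sequence converges. For each $\theta\in\Theta$, the map $U(\cdot,\theta)$ is continuous.
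\end{lem}

\begin{proof}
Let $(\pi^n)$ be Cauchy. Along a subsequence, $\tau^n$ converges a.s.\ to a stopping time $\tau$, and $X^n$ converges $dt\otimes d\PP$-a.e.\ to a progressively measurable $\tilde X$. Since $0\le X^n\le(X^\circ)^+$, dominated convergence for stochastic integrals shows that $X^n+D^n$ converges to the continuous process
\[
Q_t:=x+L_{t\wedge\tau}+\int_0^t\mu(s,\tilde X_s)ds+\int_0^t\sigma(s,\tilde X_s)\cdot dW_s .
\]
Along a further subsequence the convergence is a.s.\ locally uniform. Then $D^n\to Q-\tilde X$ almost everywhere. Hence $Q-\tilde X$ agrees a.e.\ with a nondecreasing c\`adl\`ag process $D$, which is adapted because the filtration is right-continuous. The process $X:=Q-D$ equals $\tilde X$ a.e., so it solves \eqref{eq:X}. By right-continuity it is nonnegative and vanishes on $[\tau,\infty)$, and then $D$ is constant there. Thus $\pi=(D,\tau)$ is a policy and is the limit of $(\pi^n)$. Right-continuity also shows that limits preserve the order. Monotone sequences converge pointwise, so they are Cauchy.

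Along the subsequence, $dC^n\to dC$ vaguely on $[0,\infty)$ and $\xi^n\to\xi$, almost surely. By Assumption~\ref{as:int}, $C_\infty^n$ is bounded in $L^2$, and $C^n_\infty-C^n_T\to0$ in $L^{3/2}$ as $T\to\infty$, uniformly in $n$. Since $M^\theta$ is continuous and its supremum has all moments, $U(\pi^n,\theta)\to U(\pi,\theta)$. The argument applies to every subsequence, which proves continuity.
\end{proof}

\subsubsection{Step 2: The regret process}
For $\pi\in\cA$ and $t\ge0$, let $\cA(t,\pi)$ be the set of policies $\pi'$ such that $D'_s=D_s$ and $\one_{\{\tau'\le s\}}=\one_{\{\tau\le s\}}$ for all $s\le t$. Put
\[
Y_t:=\esssup_{\pi'\in\cA(t,\pi)}V'_t .
\]
The \emph{state} of $\pi$ at time $t$ is the pair $(X_t,\infty)$ if $\tau>t$, and the pair $(0,\tau)$ if $\tau\le t$.

Suppose that two policies have the same state at time $t$ on an event $A\in\cF_t$. Then one can follow the first policy and switch, on $A$ and after $t$, to the dividends and lifetime of the second. The result is a policy. Its value at $t$ is that of the second policy on $A$, and that of the first off $A$. This has three consequences.
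\begin{enumerate}[label=(\alph*)]
\item For $\pi,\pi'\in\cA$, we have $Y_t=Y'_t$ a.s.\ on the event where their states at $t$ agree.
\item We have $Y_t\ge e^{-\rho t}\xi_0$, and there are $\pi^n\in\cA(t,\pi)$ with $e^{-\rho(t+1)}\xi_0\le V^n_t\uparrow Y_t$. Indeed, the family defining $Y_t$ is directed upwards. Following $\pi$ and liquidating at time $t+h$ at the latest gives a value of at least $e^{-\rho(t+h)}\xi_0$.
\item The variable $Y^{\max}:=\sup_{t\in\mathbb Q_+}Y_t$ is bounded in $L^{3/2}$, uniformly in $\pi$. Indeed, let $\nu$ be a stopping time with finitely many values $t_i$. Switching on $\{\nu=t_i\}$ to the policies in (b) gives $\E[Y_\nu^2]\le c:=\sup_{\cA}\E[(C_\infty+\xi_0)^2]$. Hence $\PP(Y^{\max}>z)\le c/z^2$ for all $z>0$.
\end{enumerate}

\begin{lem}\label{lem:regret}
The limit $\bar V_t:=\lim_{q\in\mathbb Q,\,q\downarrow t}Y_q$ defines a c\`adl\`ag process, with $\bar V_t\ge V_t\vee e^{-\rho t}\xi_0$. There are a kernel $\bar\Sigma$ and a nondecreasing process $K$ such that
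\begin{equation}\label{eq:regret}
\bar V_t+C_t+K_t=U^*+\int_0^t\bar V_s\Big(\frac R2|\bar\Sigma_s|^2ds+\bar\Sigma_s\cdot dW_s\Big),\qquad t\ge0.
\end{equation}
For each $T$, the variables $\int_0^T|\bar\Sigma|^2ds$, $\pi\in\cA$, are bounded in probability.
\end{lem}

We call $K$ the \emph{regret} of $\pi$.

\begin{proof}
Let $s<t$ be rational and take $\pi^n$ as in (b). These policies belong to $\cA(q,\pi)$ for every $q\le t$, and \eqref{eq:EZ} applies to them on $[0,t]$. Hence
\begin{equation}\label{eq:super}
u(Y_s)\ge u(V^n_s)=\E_s\Big[u(V^n_t)+\int_{(s,t]}g(V^n,\Delta C)dC\Big].
\end{equation}
Dropping the integral and letting $n\to\infty$ shows that $u(Y)$ is a supermartingale on the rationals. Together with (b) and (c), this shows that $\bar V$ exists, is c\`adl\`ag and satisfies $\bar V_0\le Y_0$. The lower bounds on $\bar V$ follow from those on $Y$.

By right-continuity, $V^n\le\bar V$ on $[0,t)$. Since $g$ decreases in its first argument, \eqref{eq:super} gives
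\[
u(Y_s)\ge\E_s\Big[u(Y_t)+\int_{(s,t)}g(\bar V,\Delta C)dC\Big].
\]
Let $s$ and $t$ decrease strictly to arbitrary times. By dominated convergence, the process $u(\bar V_t)+\int_{(0,t]}g(\bar V,\Delta C)dC$ is a supermartingale. Write it as
\begin{equation}\label{eq:DM}
u(\bar V_0)-A_t+\int_0^t\beta_s\cdot dW_s
\end{equation}
with $A$ nondecreasing and $A_0=0$. Its jump at $t$ is $u(\bar V_t+\Delta C_t)-u(\bar V_{t-})$, so $\bar V_{t-}\ge\bar V_t+\Delta C_t$. It\^o's formula for $u^{-1}$ now gives \eqref{eq:regret}, with $\bar\Sigma=\bar V^{R-1}\beta$ and
\[
K_t=(U^*-C_0-\bar V_0)+\int_0^t\bar V^RdA^c+\sum_{0<s\le t}(\bar V_{s-}-\bar V_s-\Delta C_s).
\]
Here $A^c$ is the continuous part of $A$. The first term is nonnegative because $C_0+Y_0\le U^*$.

On $[0,T]$, the stochastic integral in \eqref{eq:DM} is bounded below by the constant $u(e^{-\rho T}\xi_0)-u(U^*)$. By the Dambis--Dubins--Schwarz theorem, $\int_0^T|\beta|^2ds$ is at most the time that a Brownian motion needs to fall below this constant. It is therefore bounded in probability, uniformly in $\pi$. The same holds for $\int_0^T|\bar\Sigma|^2ds$, since $e^{-\rho T}\xi_0\le\bar V\le Y^{\max}$ on $[0,T]$.
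\end{proof}

The next identity takes the place of convexity.

\begin{lem}\label{lem:modular}
For $\pi,\pi'\in\cA$, the regrets satisfy $K^\vee+K^\wedge=K+K'$.
\end{lem}

\begin{proof}
At each time, the states of $\pi^\vee$ and $\pi^\wedge$ are a permutation of the states of $\pi$ and $\pi'$. By (a), the pair $(Y^\vee_t,Y^\wedge_t)$ is a.s.\ a permutation of $(Y_t,Y'_t)$ for all rational $t$. Taking right limits, $(\bar V_t^\vee,\bar V_t^\wedge)$ is a permutation of $(\bar V_t,\bar V'_t)$ for all $t$.

On the set where two semimartingales coincide, their Brownian integrands coincide $dt\otimes d\PP$-a.e. This follows from the occupation times formula for their difference. Hence the pairs $(\bar V^\vee,\bar\Sigma^\vee)$ and $(\bar V^\wedge,\bar\Sigma^\wedge)$ are a.e.\ a permutation of $(\bar V,\bar\Sigma)$ and $(\bar V',\bar\Sigma')$. Add \eqref{eq:regret} for $\pi^\vee$ and $\pi^\wedge$, and subtract it for $\pi$ and $\pi'$. Since $C^\vee+C^\wedge=C+C'$, all terms cancel except the regrets.
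\end{proof}

\subsubsection{Step 3: Regret measures the loss of value}

\begin{lem}\label{lem:loss}
Let $\pi$ and $\pi^n$ be policies.
\begin{enumerate}[label=\roman*.]
\item If $U(\pi^n)\to U^*$, then $K^n_T\to0$ in probability for every $T$.
\item If $K^n_T\to0$ in probability for every $T$, then $\liminf_nU(\pi^n,\theta)\ge U^*$ for every $\theta\in\Theta$.
\item The policy $\pi$ is optimal if and only if $K\equiv0$, and in that case $V=\bar V$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\bar M:=M^{-R\bar\Sigma}$. By \eqref{eq:product}, $\bar M\bar V+\int\bar M\,d(C+K)$ is a local martingale starting at $U^*$. By Lemma~\ref{lem:DP} and stopping, $\bar MV+\int\bar M\,dC$ is a local submartingale starting at $U(\pi)$. Their difference is nonnegative, so it is a supermartingale. Thus
\begin{equation}\label{eq:loss}
\E\Big[\bar M_T(\bar V_T-V_T)+\int_{[0,T]}\bar M\,dK\Big]\le U^*-U(\pi).
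\end{equation}
By the last claim of Lemma~\ref{lem:regret}, the variables $\max_{[0,T]}1/\bar M$, $\pi\in\cA$, are bounded in probability. So \eqref{eq:loss} proves part~i. It also shows that $K\equiv0$ and $V=\bar V$ when $\pi$ is optimal.

For part~ii, fix $\theta\in\Theta$ and $T$. Let $M^{\max}:=\sup_tM_t^\theta$ and $\nu:=T\wedge\inf\{t:K_t>1\}$. We have $K_0\le U^*$ and $\Delta K_t\le\bar V_{t-}$ for $t>0$, so $K_\nu\le1+U^*+Y^{\max}$. By \eqref{eq:product}, the process $M^\theta\bar V+\int M^\theta d(C+K)$ stopped at $\nu$ is a local submartingale with an integrable supremum. Since $\bar V_T=\xi$ on $\{\tau\le T\}$ and $M^\theta$ is a submartingale, we obtain
\begin{equation}\label{eq:lower}
U^*\le U(\pi,\theta)+\E\big[M^{\max}\big(K_\nu+Y^{\max}\one_{\{\nu<T\}}\big)\big]+\E\big[M^{\max}\,\bar V_T\one_{\{\tau>T\}}\big].
\end{equation}
By (c), the integrands are uniformly integrable over $\pi$ and $T$. Along $\pi^n$, the first expectation therefore tends to zero. By (b) and Fatou's lemma,
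\[
\E[\bar V_T\one_{\{\tau>T\}}]\le e^{-\rho T}\xi_0+\sup_{\cA}\E[C_\infty-C_T].
\]
So the last expectation in \eqref{eq:lower} tends to zero as $T\to\infty$, uniformly in $\pi$. This proves part~ii. Applied to a constant sequence, it completes part~iii.
\end{proof}

\subsubsection{Step 4: Proof of Theorem~\ref{thm:exist}}
Take policies with $U(\pi^n)\to U^*$. By Lemma~\ref{lem:loss}~i, we may pass to a subsequence with $\PP(K^n_n>2^{-n})\le2^{-n}$. Then $\sum_nK^n_T<\infty$ a.s.\ for every $T$. Let $\pi^{m,k}:=\pi^m\vee\dots\vee\pi^k$. Regrets are nonnegative, so Lemma~\ref{lem:modular} gives
\begin{equation}\label{eq:sum}
K^{m,k}\le\sum_{n\ge m}K^n .
\end{equation}
By Lemma~\ref{lem:closed}, $\pi^{m,k}$ increases to a policy $\pi^{m,\infty}$ as $k\to\infty$, and $\pi^{m,\infty}$ decreases to a policy $\hat\pi$ as $m\to\infty$. Choose $k(m)$ so that $\pi^{m,k(m)}\to\hat\pi$. By \eqref{eq:sum}, Lemma~\ref{lem:loss}~ii and continuity, $U(\hat\pi,\theta)\ge U^*$ for every $\theta\in\Theta$. Thus $\hat\pi$ is optimal.

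Every optimal policy has $V=\bar V$, so it is viable. By Lemmas~\ref{lem:modular} and~\ref{lem:loss}~iii, the optimal policies form a sublattice. It is closed, because $U$ is an infimum of continuous functions. The function
\[
\Psi(\pi):=\E\Big[1-e^{-\tau}+\int_0^\infty e^{-t}\arctan X_t\,dt\Big]
\]
is bounded, continuous and strictly increasing. It therefore attains its maximum over the optimal policies, at the limit $\bar\pi$ of an increasing sequence. For an optimal $\pi$ we have $\Psi(\pi\vee\bar\pi)\le\Psi(\bar\pi)$, so $\pi\preceq\bar\pi$. The least element is obtained in the same way. \qed

\subsection{The Euler inequality: Proofs of Theorem~\ref{thm:euler} and Corollary~\ref{cor:bound}}

\begin{proof}[Proof of Theorem~\ref{thm:euler}~i]
The policy is viable by Theorem~\ref{thm:exist}, so $V+C$ is continuous. For $n>U^*$, put
\[
\zeta_n:=\zeta\wedge\tau\wedge n\wedge\inf\{t:V_t+C_t+|\log M^*_t|+|\log\Phi_t|\ge n\}.
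\]

\emph{Step 1: Postponing dividends.} Fix $h>0$ and $A\in\cF_\nu$ with $A\subset\{\nu<\zeta_n\}$. Let
\[
\hat D_t:=\one_A\min\{(D_{t\wedge\zeta_n}-D_{\nu-})^+,h\}.
\]
This process is adapted, and $0\le d\hat D\le dD$. For $\varepsilon\in(0,1)$, let $X^\varepsilon$ solve \eqref{eq:X} on $[0,\zeta_n]$ with dividends $D-\varepsilon\hat D$. By \eqref{eq:diff},
\[
X^\varepsilon_t-X_t=\varepsilon\,\cE^\varepsilon_t\int_{[0,t]}(\cE^\varepsilon)^{-1}d\hat D\ge0,
\]
where the coefficients of the exponential $\cE^\varepsilon$ are bounded uniformly in $\varepsilon$. Hence $X^\varepsilon\to X$ as $\varepsilon\downarrow0$. Since $\mu_y$ and $\sigma_y$ are bounded and continuous in $y$, also $\cE^\varepsilon\to\Phi$. Both limits are uniform on $[0,\zeta_n]$ in probability. Therefore
\[
\Gamma^\varepsilon:=\frac{X^\varepsilon_{\zeta_n}-X_{\zeta_n}}\varepsilon\longrightarrow\Phi_{\zeta_n}\int\Phi^{-1}d\hat D\qquad\text{in probability.}
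\]
Let $\pi^\varepsilon$ pay $D-\varepsilon\hat D$ up to $\zeta_n$, pay the extra lump sum $\varepsilon\Gamma^\varepsilon$ at $\zeta_n$, and follow $\pi$ afterwards. This is a policy with the same lifetime $\tau$.

\emph{Step 2: The first variation.} Since $U(\pi^\varepsilon)\le U^*$, there is $\theta_\varepsilon\in\Theta$ with $U(\pi^\varepsilon,\theta_\varepsilon)\le U^*+\varepsilon^2$. Write $M^\varepsilon:=M^{\theta_\varepsilon}$. Subtracting $U(\pi,\theta_\varepsilon)\ge U^*$ gives
\begin{equation}\label{eq:variation}
\E\big[e^{-\rho\zeta_n}M^\varepsilon_{\zeta_n}\Gamma^\varepsilon\big]\le\E\int e^{-\rho t}M_t^\varepsilon\,d\hat D_t+\varepsilon .
\end{equation}
Moreover $(1-\varepsilon)U(\pi,\theta_\varepsilon)\le U(\pi^\varepsilon,\theta_\varepsilon)$, so $U(\pi,\theta_\varepsilon)\to U^*$. By Lemma~\ref{lem:stable}, $M^\varepsilon\to M^*$ uniformly on $[0,n]$ in probability.

Consider the nonnegative variables
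\[
\Xi^\varepsilon:=M^\varepsilon_{\zeta_n}V_{\zeta_n}+\int_{[0,\zeta_n]}M^\varepsilon dC .
\]
They converge in probability to the variable $\Xi$ built in the same way from $M^*$. The local martingale $M^*V+\int M^*dC$ is bounded up to $\zeta_n$, so $\E[\Xi]=U^*$. Lemma~\ref{lem:DP} gives $\E[\Xi^\varepsilon]\le U(\pi,\theta_\varepsilon)\to U^*$. By Scheff\'e's lemma, $\Xi^\varepsilon\to\Xi$ in $L^1$. Since $\Xi^\varepsilon$ dominates the integral on the right of \eqref{eq:variation}, we may pass to the limit there. On the left we use Fatou's lemma. The result is
\[
\E\int\frac{H_{\zeta_n}-H_t}{\Phi_t}\,d\hat D_t\le0 .
\]

\emph{Step 3: Concentration at $\nu$.} The measure $d\hat D/h$ has mass at most one. Because $\nu$ is a dividend date, it converges on $A$ to the unit mass at $\nu$ as $h\downarrow0$. The integrand is continuous and bounded, so $\E[\one_A(H_{\zeta_n}-H_\nu)/\Phi_\nu]\le0$. As $A$ is arbitrary, $\E_\nu[H_{\zeta_n}]\le H_\nu$ on $\{\nu<\zeta_n\}$, and trivially also on $\{\nu=\zeta_n\}$. The events $\{\nu\le\zeta_n\}$ increase to $\{\nu<\infty\}$, and $\liminf_nH_{\zeta_n}\ge H_{\zeta\wedge\tau}$. Fatou's lemma gives \eqref{eq:euler}.
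\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euler}~ii]
We have $H_t=Z_t\exp(\int_0^t\alpha_sds)$, where $Z$ is the stochastic exponential of $\int(\sigma_y(s,X_s)-R\Sigma_s)\cdot dW_s$. Let $\nu$ be a dividend date, and put
\[
\gamma:=\tau\wedge\inf\Big\{t>\nu:\int_\nu^t\alpha_sds\le0\Big\}\qquad\text{on }\{\nu<\infty\}.
\]
Suppose that $\PP(\nu<\gamma,\ \nu<\infty)>0$. Let $\gamma':=(\nu+h)\wedge\inf\{t\ge\nu:Z_t\ge2Z_\nu\}$, with $h>0$ so small that $\PP(\nu<\gamma'<\gamma)>0$. Take $\zeta:=\gamma\wedge\gamma'$ on $\{\nu<\infty\}$, and $\zeta:=\infty$ otherwise. On $\{\nu<\infty\}$ we have $H_\zeta/H_\nu\ge Z_\zeta/Z_\nu$, and the inequality is strict with positive probability. Since $\E_\nu[Z_\zeta/Z_\nu]=1$, this contradicts \eqref{eq:euler}.

Hence, a.s.\ on $\{\nu<\tau\}$, there are times $t\downarrow\nu$ with $\int_\nu^t\alpha_sds\le0$. Apply this to $\nu_\ell:=\inf\{t:D_t>\ell\}$ for each $\ell\ge0$. The claim follows from Fubini's theorem and the identity
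\begin{equation}\label{eq:timechange}
\int f(t)\,dD_t=\int_0^\infty f(\nu_\ell)\one_{\{\nu_\ell<\infty\}}d\ell,\qquad f\ge0 .\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bound}]
With riskless cash, $\alpha=\frac R2|\Sigma|^2-\kappa$, which gives part~i. Also $H_t=(e^{-(\rho-\kappa/R)t}G_t)^{-R}$ for $t\le\tau$. Part~ii follows from \eqref{eq:euler} with $\zeta:=\inf\{t\ge\nu:H_t\ge\lambda^{-R}H_\nu\}$.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:sharp}}
Multiplying $x$, $L$, $D$ and $\xi_0$ by a constant multiplies $V$ by that constant and leaves $\Sigma$ unchanged. So it suffices to find an example for one value of $\xi_0$. Take $\bar\sigma:=s$ and $m:=\rho+Rs^2/2$, and consider the operator
\[
\mathcal Lv:=\frac{s^2}2v''+mv'-\frac{Rs^2}2\frac{(v')^2}v-\rho v
\]
of \cite{CPW}. Let $w$ solve $\mathcal Lw=0$ near $0$ with $w(0)=w'(0)=1$. Then $w''(0)=0$ and $\frac{s^2}2w'''(0)=\rho-Rs^2/2>0$. Hence there are $b>0$ and $\rho'<\rho$ such that $w>0$, $w'\ge1$ and $\frac R2(sw'/w)^2\le\rho'$ on $[-b,0]$.

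Put $v(y):=w(y-b)$ for $y\in[0,b]$ and $v(y):=1+y-b$ for $y>b$, and let $\xi_0:=v(0)$. Then $v\in C^2$, $v'\ge1$ and $\frac R2(sv'/v)^2\le\rho'$ on $[0,\infty)$. Above $b$,
\[
\mathcal Lv=-(v-1)\Big(\rho-\frac{Rs^2}{2v}\Big)\le0 .
\]
For any policy, let $S_t:=e^{-\rho(t\wedge\tau)}v(X_t)$ and $\Lambda_t:=\one_{\{t<\tau\}}sv'(X_t)/v(X_t)$. By It\^o's formula, \eqref{eq:form} holds with $c=v(x)$ and $\Gamma=C+A$, where $A$ is nondecreasing. For the threshold policy, $A=0$.

Take $\theta:=-R\Lambda\one_{[0,T]}\in\Theta$. By \eqref{eq:product}, $\E[M_T^\theta S_T+\int_{[0,T]}M^\theta dC]\le v(x)$. On $\{\tau\le T\}$ we have $S_T=\xi$. On $\{\tau>T\}$, It\^o's formula for $e^{-\rho t}X_t$ gives
\[
\E_T[C_\infty-C_T+\xi]\le e^{-\rho T}(X_T+m/\rho+\xi_0)\le S_T+e^{-\rho T}m/\rho .
\]
Since $\E[M_T^\theta]\le e^{\rho'T}$, we obtain $U(\pi)\le v(x)+e^{-(\rho-\rho')T}m/\rho$. Letting $T\to\infty$ gives $U^*\le v(x)$.

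For the threshold policy, $S$ is bounded and tends to $\xi$. By \eqref{eq:product}, $M^\theta S+\int M^\theta dC$ is a uniformly integrable submartingale for each $\theta\in\Theta$. Hence $V\ge S$ and $U(\pi)\ge v(x)$, so this policy is optimal. By \eqref{eq:product} again, $M^*(V-S)$ is a nonnegative local supermartingale starting at zero. Thus $V=S$ and $\Sigma=\Lambda$, which equals $s$ when $X_t=b$. \qed

\subsection{Proofs of the results in Section~\ref{sec:ident}}

\begin{proof}[Proof of Proposition~\ref{pro:converse}]
Necessity is Theorem~\ref{thm:euler}. For sufficiency, take $x:=D_0$ and $L:=D-D_0$, with riskless cash. Then $\pi=(D,\tau)$ is a policy with $X\equiv0$.

Let $\pi'$ be any policy. Put $F_t:=\int_{[0,t]}e^{-rs}dD_s$, and define $F'$ from $D'$ in the same way. For $t\le\tau'$ we have $X'_t=e^{rt}(F_t-F'_t)\ge0$, so $F'_t\le F_{t\wedge\tau'}$ for all $t$. Since $C'_\infty=\int_0^\infty\kappa e^{-\kappa t}F'_tdt$, it follows that
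\[
C'_\infty\le C_\infty,\qquad C'_\infty-C'_T\le\int_T^\infty\kappa e^{-\kappa t}F_t\,dt .
\]
Thus Assumption~\ref{as:int} holds.

Stop $\theta^*$ at $\tau'\wedge n\wedge\inf\{t:\int_0^t|\theta^*|^2ds\ge n\}$ and let $n\to\infty$. Since $\sup_tM_t^*\in L^2$, dominated convergence gives
\begin{equation}\label{eq:supergrad}
U(\pi')\le\E\Big[\int H\,dF'+M^*_{\tau'}\xi'\one_{\{\tau'<\infty\}}\Big].
\end{equation}
For $k\ge0$, let $\nu_k:=\inf\{t:F_t>k\}$ and $\nu'_k:=\inf\{t:F'_t>k\}$. Then $\nu_k$ is a dividend date and $\nu'_k\ge\nu_k$. The time $\nu'_k$ is infinite outside the event $A_k:=\{k<F_{\tau'}\}$. This event is in $\cF_{\nu_k}$, because it equals $\Omega$ if $k<F_0$ and equals $\{\nu_k<\tau'\}$ otherwise. Since $H$ decreases after $\tau$, \eqref{eq:euler} gives $\E[H_{\nu'_k}]\le\E[H_{\nu_k}\one_{A_k}]$. Integrating over $k$ as in \eqref{eq:timechange}, we get
\[
\E\int H\,dF'\le\E\int_{[0,\tau']}H\,dF=\E\int_{[0,\tau']}M^*dC .
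\]
Viability gives $\xi'\le V_{\tau'}$ on $\{\tau'<\infty\}$. So \eqref{eq:supergrad} yields
\[
U(\pi')\le\E\Big[\int_{[0,\tau']}M^*dC+M^*_{\tau'}V_{\tau'}\one_{\{\tau'<\infty\}}\Big]\le U(\pi).
\]
The last inequality holds because $M^*V+\int M^*dC$ is a nonnegative local martingale.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
For part~i, consider an optimal policy on the event $\{\tau>T,\ R^*<\infty\}$. There $D$ has no atom at $T$, and $\int_0^t|\Sigma|^2ds$ has a continuous derivative on $[0,T]$. By \eqref{eq:bound}, this derivative is at most $2\kappa/R$ for $dD$-almost every $t\in[0,T]$, and hence on the support of $dD|_{[0,T]}$. So $R^*\ge R$ a.s.\ on this event.

For part~ii, let $(P,D)$ be a history. We construct a firm that reproduces it with positive probability. With the remaining probability the firm becomes riskless, and does so quickly enough that postponing a dividend never pays.

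\emph{Step 1: Localization.} Put $a_t:=\frac R2|\Sigma_t|^2-\kappa$. Fix an integer $n\ge\max\{1/\kappa,P_0\}$ and let $\delta:=1/n$. Let $\zeta_n$ be the minimum of $T$ and the infimum of the times $t$ at which
\[
P_t+D_t+|\Sigma_t|+|\Sigma_t|^{-1}+\int_0^tm_s^2ds\ge n,
\]
or at which both $a_t>-\delta$ and $D_t>D_{(t-3\delta)^+}$. On $\{R<R^*\}$, the continuous function $a$ is negative on the compact support of $dD$. For large $n$ it is then at most $-\delta$ within distance $3\delta$ of the support. Hence
\begin{equation}\label{eq:exhaust}
\{R<R^*\}\subset\bigcup_n\{\zeta_n=T\}\qquad\text{a.s.}
\end{equation}

\emph{Step 2: The stream.} Adjoin an independent Brownian motion $B$. Choose $z$ so large that $p:=\PP(B_\delta>z)$ satisfies
\begin{equation}\label{eq:p}
e^{-\delta^2}\big(1+p\,e^{Rn^2T/2}\big)\le1 .
\end{equation}
Let $\gamma:=\inf\{j\delta:\ j\ge1,\ B_{j\delta}-B_{(j-1)\delta}\le z\}$ and $\bar\zeta:=\zeta_n\wedge\gamma$. For $t\ge0$, define
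\[
P'_t:=P_{t\wedge\bar\zeta},\qquad D'_t:=D_{t\wedge\bar\zeta}+\rho P_{\bar\zeta}\,(t-\bar\zeta)^+,\qquad\Sigma'_t:=\Sigma_t\one_{\{t<\bar\zeta\}} .
\]
The kernel
\[
\lambda_t:=\one_{\{t<\bar\zeta\}}\Big(\rho+\frac R2|\Sigma_t|^2-m_t\Big)\frac{\Sigma_t}{|\Sigma_t|^2}
\]
belongs to $\Theta$. So there is a measure $\PP'\sim\PP$ under which $W':=W-\int\lambda\,dt$ and $B$ form a Brownian motion, and we have a new Brownian basis. On it, for all $t\ge0$,
\[
dP'_t=P'_t\Big(\big(\rho+\tfrac R2|\Sigma'_t|^2\big)dt+\Sigma'_t\cdot dW'_t\Big)-dD'_t .
\]

Consider the stream $(D',\infty)$ on this basis. The process $S_t:=e^{-\rho t}P'_t$ is bounded and tends to zero, and $C'_\infty$ is bounded. Also \eqref{eq:form} holds with $\Gamma=C'$ and $\Lambda=\Sigma'$. By \eqref{eq:product}, $M^\theta S+\int M^\theta dC'$ is a uniformly integrable submartingale for every $\theta\in\Theta$, and a martingale for $\theta=-R\Sigma'\in\Theta$. Hence the value of the stream is $S$. In particular the stream is viable, its stock price is $P'$, and $\sup_tM^*_t\in L^2$.

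\emph{Step 3: The Euler inequality.} Let $\PP^*$ be the measure obtained from $\PP'$ by giving $W'$ the drift $-R\Sigma'$. The process $B$ is still a Brownian motion under $\PP^*$. With $a':=\frac R2|\Sigma'|^2-\kappa$, inequality \eqref{eq:euler} reads
\begin{equation}\label{eq:goal}
\E^*_\nu\Big[\exp\int_\nu^\zeta a'_tdt\Big]\le1\qquad\text{on }\{\nu<\infty\}.
\end{equation}

Let $\nu$ be a dividend date of $D'$, and work on $\{\nu<\infty\}$. We claim that $a'\le-\delta$ on $(\nu,\nu+3\delta]$. At times $t\ge\bar\zeta$ we have $a'_t=-\kappa\le-\delta$. At times $t<\bar\zeta$ in this interval we have $D_t>D_\nu\ge D_{(t-3\delta)^+}$, and the claim follows from the definition of $\zeta_n$.

Let $\nu_1$ be the first multiple of $\delta$ that is at least $\nu+\delta$. It is a stopping time, and $\nu_1+\delta\le\nu+3\delta$. On $\{\zeta\le\nu_1\}$, the exponential in \eqref{eq:goal} is at most one. On $\{\zeta>\nu_1\}\in\cF_{\nu_1}$ we have $\int_\nu^{\nu_1}a'dt\le-\delta^2$, and there are two cases.
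\begin{itemize}
\item If $B_{\nu_1+\delta}-B_{\nu_1}\le z$, then $\bar\zeta\le\nu_1+\delta$, so $a'\le0$ after $\nu_1$.
\item Otherwise $\int_{\nu_1}^\zeta a'dt\le Rn^2T/2$. This case has probability $p$ given $\cF_{\nu_1}$.
\end{itemize}
By \eqref{eq:p}, the exponential has conditional mean at most one given $\cF_{\nu_1}$. This proves \eqref{eq:goal}.

\emph{Step 4: Conclusion.} By Proposition~\ref{pro:converse}, the stream $(D',\infty)$ is optimal for a firm with riskless cash. Since $N$ refutes $R$, the event $\{(P',D')|_{[0,T]}\in N\}$ is null for $\PP'$, and hence for $\PP$. On $\{\zeta_n=T,\ \gamma\ge T\}$ the paths $(P',D')$ and $(P,D)$ agree on $[0,T]$. Under $\PP$, the time $\gamma$ is independent of the history, so
\[
\PP\big((P,D)\in N,\ \zeta_n=T\big)\,\PP(\gamma\ge T)=0 .
\]
The second factor is positive because $p>0$. So the first factor vanishes for every $n$, and \eqref{eq:exhaust} completes the proof.
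\end{proof}

\end{document}
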